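# Optimistic Policy Optimization via Chained Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Online policy optimization can be treated as a bandit problem whose arms induce known densities over a common outcome space. For a $d$-dimensional arm set, Papini et al. (2019) give a regret bound of order $T^{1/(1+\epsilon)}(\log T)^{\epsilon/(1+\epsilon)}$, provided that the Rényi divergences of order $1+\epsilon$ between arms are bounded. We show that either hypothesis, bounded divergence or finite dimension, can be dropped, and we determine the resulting minimax rates. With no divergence assumption and a bounded $q$-th moment of the score, the regret is $\Theta(\sqrt T)$ for $q>d$ and $\Theta(T^{d/(d+q)})$ for $q<d$. With bounded divergences and an infinite-dimensional class whose entropy in the order-$q$ Hellinger distance is $r^{-\alpha}$, it is $\Theta(T^{1-1/\kappa})$, where $\kappa=\max\{\alpha,\,1+1/\epsilon+\alpha/q\}$. The upper bounds hold with high probability and come from one algorithmic scheme. They match our lower bounds up to constants, except at the two phase boundaries, where a factor $\log T$ remains.

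## 1. Introduction

In Policy Optimization (PO), a reinforcement learning agent searches a given class of policies for one with high expected return. When the agent learns during deployment, its performance is measured by the regret accumulated over $T$ episodes. Each policy is then an arm of a bandit problem. These arms share information, because a trajectory generated by one policy can be reweighted to evaluate the others.

Papini et al. (2019) exploit this structure with their OPTIMIST algorithm. Their main result (Theorem 3 of that paper) concerns a compact arm set in $\mathbb R^d$ with a Lipschitz expected payoff. If all exponentiated $(1+\epsilon)$-Rényi divergences between arms are at most $v$, it bounds the regret, with probability $1-\delta$, by a quantity of order

$$T^{\frac1{1+\epsilon}}\big[v\,(d\log(dT)+\log(1/\delta))\big]^{\frac{\epsilon}{1+\epsilon}}.\tag{1}$$

Later work, under the name of *mediator feedback*, has sharpened the guarantees for $K<\infty$ arms. Eldowa et al. (2024) obtain order $\sqrt{\mathcal CT\log K}$, where $\mathcal C$ is the chi-squared capacity of the arms. Drazkowski et al. (2026) obtain order $\sqrt{\min\{K,|\mathcal Z|\}T}$ for a finite outcome set $\mathcal Z$. These results apply to a continuum of policies after discretization. This step costs a logarithm in benign cases and can cost a power of $T$ in others. Moreover, smoothness of the policy class does not by itself bound $v$ or $\mathcal C$.

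In this work, we measure smoothness by the $q$-th moment of the score. The case $q=1$ is the condition that Papini et al. use to verify their Lipschitz hypothesis, and $q=2$ is bounded Fisher information. We prove the minimax rates below, at a fixed confidence level and for large enough constants in the assumptions. In the first three rows, **the upper bound needs no Rényi assumption**; the value $\epsilon=0$ stands for its absence.

| Arm set | Regime | Minimax regret |
|---|---|---|
| dimension $d$ | $q>d$ | $\Theta(\sqrt T)$ |
| dimension $d$ | $q=d$ | between $\sqrt T$ and $\sqrt T\log T$ |
| dimension $d$ | $\epsilon d\le q<d$ | $\Theta(T^{d/(d+q)})$ |
| dimension $d$ | $q<\epsilon d$ | $\Theta\big(T^{1/(1+\epsilon)}(\log T)^{\epsilon/(1+\epsilon)}\big)$ |
| entropy $r^{-\alpha}$, $\epsilon>0$ | $\alpha\ne1+1/\epsilon+\alpha/q$ | $\Theta(T^{1-1/\kappa})$ |

The exponent in (1) is therefore improved whenever $\epsilon<1$ and $q>\epsilon d$. Its logarithm is removed when $q>d$, and its dependence on $T$ is optimal when $q<\epsilon d$. In the last row, discretizing and applying the finite-arm bounds of Papini et al. or Eldowa et al. yields $1+1/\epsilon+\alpha$ in place of $\kappa$. This is polynomially worse for every $q>1$.

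Section 2 fixes notation. Section 3 introduces an estimator that truncates differences of importance weights along a tree of policies. Sections 4 and 5 describe the learning problem and the algorithm, and Section 6 states the upper and lower bounds. Section 7 discusses earlier work and the origin of the tools we use. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Policy optimization

An episode of length $H$ produces an outcome $z$ and a return $f(z)$, which we rescale to $[0,1]$.

In *action-based* PO, an arm is a policy parameter $\theta$ and $z$ is the trajectory. Its density is $\prod_{h<H}\pi_\theta(a_h|s_h)$ with respect to a reference measure that contains the unknown dynamics. In *parameter-based* PO, an arm indexes a hyperpolicy from which $\theta$ is drawn, and $z$ consists of $\theta$ and the trajectory. For a suitable reference measure, its density is the hyperpolicy density at $\theta$.

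In both cases, arm $x$ has a density $p_x$ that the learner can evaluate at observed outcomes. All integrals below are taken with respect to the reference measure.

### 2.2. Multiple importance sampling

When outcomes come from a mixture $\Phi$ of arms, the balance heuristic (Veach & Guibas, 1995) weights them by $p_x/\Phi$. The moments of such weights are usually controlled by

$$d_{1+\epsilon}(p\|p')=\Big(\int p^{1+\epsilon}p'^{-\epsilon}\Big)^{1/\epsilon},$$

which may be infinite. We also use the Hellinger distance of order $q\ge1$,

$$h_q(p,p')=\Big(\tfrac12\int\big|p^{1/q}-p'^{1/q}\big|^q\Big)^{1/q}.$$

It is a metric, and $h_1$ is the total variation distance.

**Lemma 1.** *The function $h_q^q$ is jointly convex and satisfies the data-processing inequality. With $M=\max\{p,p'\}$, we have pointwise*

$$|p-p'|\le qM^{1-1/q}\,|p^{1/q}-p'^{1/q}|.\tag{2}$$

*Moreover, $h_q^q\le h_1\le\min\{1,qh_q\}$.*

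In particular, taking mixtures does not increase the $h_q$-diameter of a set of densities.

## 3. Chained Importance Sampling Estimation

Consider a finite rooted tree whose leaves are arms, all at depth $J\ge1$. We identify each node with the set of leaves below it and use the following notation:

- $\mathcal T_j$ is the set of nodes at depth $j$.
- $Q^-$ is the parent of $Q$.
- $Q_j(x)$ is the depth-$j$ ancestor of leaf $x$.
- $N_j$ bounds the number of children of every node in $\mathcal T_{j-1}$.

Let $w$ be a strictly positive distribution on the leaves. Define

$$p_Q=\sum_{x\in Q}\frac{w(x)}{w(Q)}\,p_x,\qquad \Phi=\sum_xw(x)p_x.$$

The difference $p_x-\Phi$ is the sum of the increments $p_Q-p_{Q^-}$ along the path to $x$. We truncate the weight of each increment separately, using thresholds $\lambda_1,\dots,\lambda_J>0$. For $Q\in\mathcal T_j$ with $j\ge1$, let

$$y_Q(z)=\frac{p_Q(z)-p_{Q^-}(z)}{\lambda_j\Phi(z)},\qquad \breve y_Q=\max\{-1,\min\{1,y_Q\}\}.\tag{3}$$

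For $z\sim\Phi$, the quantity $\lambda_j\breve y_Q(z)f(z)$ estimates $\int(p_Q-p_{Q^-})f$. Its bias and its rescaled variance are both controlled by the *cost*

$$c_w(Q)=\int\min\Big\{|p_Q-p_{Q^-}|,\ \frac{(p_Q-p_{Q^-})^2}{\lambda_j\Phi}\Big\}.\tag{4}$$

The next lemma replaces the Rényi assumption. It rests on the observation that a weight can be much larger than $1/w(Q_k)$ only where its numerator is much larger than $p_{Q_k}$. If $Q_k$ has small diameter, this region has little mass.

**Lemma 2.** *Suppose that every node in $\mathcal T_{k-1}$ has $h_q$-diameter at most $\rho_k$, for $k=1,\dots,J$, and set $\rho_0=1$. Let $Q\in\mathcal T_j$ have ancestors $Q_0,\dots,Q_j=Q$. Then*

$$c_w(Q)\le 2q\,4^q\,\rho_j\sum_{k=0}^j\rho_k^{q-1}\min\Big\{1,\frac1{\lambda_jw(Q_k)}\Big\}.$$

When the divergences are bounded, the cost can be bounded uniformly in $w$.

**Lemma 3.** *Let $\epsilon\in(0,1]$ and suppose that $d_{1+\epsilon}(p_x\|p_{x'})\le v$ for all leaves $x,x'$. Let $Q\in\mathcal T_j$, and let $Q^-$ have $h_q$-diameter at most $r$. With $\zeta=\epsilon(q-1)/(q+\epsilon)$,*

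$$c_w(Q)\le2\min\big\{(v/\lambda_j)^\epsilon,\ (qr)^{1+\zeta}(v/\lambda_j)^\zeta\big\}.$$

## 4. Problem Formalization

We use the model of Papini et al. (2019). The learner is given an arm set $\mathcal X$ and densities $(p_x)_{x\in\mathcal X}$. The payoff $f:\mathcal Z\to[0,1]$ is measurable and unknown. At each round $t=1,\dots,T$, the learner selects $x_t$, possibly at random, and observes $z_t\sim p_{x_t}$ and $f(z_t)$. With $\mu(x)=\int p_xf$,

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\sup_{x\in\mathcal X}\mu(x)-\mu(x_t)\Big).$$

Throughout, $\delta\in(0,1/2]$ and $\ell=\log(2/\delta)$. Lemma 1 gives

$$|\mu(x)-\mu(x')|\le h_1(p_x,p_{x'})\le q\,h_q(p_x,p_{x'}).\tag{5}$$

## 5. Algorithms

Our algorithm, NESTOR (NESTed Optimistic Reweighting), maintains a distribution over the children of each node. For a leaf $x$, write $Q_j=Q_j(x)$ and define

$$\Gamma_x(w)=\sum_{j=1}^J\lambda_j\log w(Q_j|Q_{j-1}),$$

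$$B_w(x)=3\sum_{j=1}^J\Big[c_w(Q_j)+\sum_{Q'\text{ child of }Q_{j-1}}w(Q'|Q_{j-1})\,c_w(Q')\Big].$$

The bonus $B_w(x)$ measures how poorly $x$ is evaluated by samples from $w$. Before sampling, NESTOR moves from its current distribution $\tilde w$ to a distribution $w$ that compensates each arm for its bonus, up to a common allowance $\beta$:

$$\Gamma_x(w)-\Gamma_x(\tilde w)\ge B_w(x)-\beta\qquad\text{for every leaf }x.\tag{6}$$

**Algorithm 1: NESTOR**

1. **Input:** a tree, thresholds $(\lambda_j)$, and an allowance $\beta$.
2. Let $\tilde w_1$ split the mass of every node equally among its children.
3. For $t=1,\dots,T$:
   - Choose a positive $w_t$ that satisfies (6) with $\tilde w=\tilde w_t$.
   - Draw $x_t\sim w_t$ and observe $z_t\sim p_{x_t}$ and $f(z_t)$.
   - Compute (3) from $w_t$. For every non-root $Q$, set $\tilde w_{t+1}(Q|Q^-)\propto w_t(Q|Q^-)\exp\big(f(z_t)\breve y_Q(z_t)\big)$.

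**Lemma 4.** *For every positive $\tilde w$, condition (6) has a positive solution in each of the following cases.*

*(a) $B_w(x)\le\beta$ for all $w$ and $x$. Then $w=\tilde w$ is a solution.*

*(b) $B_w(x)\le b+\sum_{k=0}^Ja_k/w(Q_k(x))$ for all $w$ and $x$, where $a_k\ge0$, $a_J>0$ and $\beta=b+\sum_ka_k|\mathcal T_k|$. Then a solution is the maximizer, over the simplex, of the concave function*

$$w\mapsto\sum_{k=0}^Ja_k\sum_{Q\in\mathcal T_k}\log w(Q)-\sum_xw(x)\big(\Gamma_x(w)-\Gamma_x(\tilde w)\big).\tag{7}$$

*(c) $\beta\ge\sup_w\sum_xw(x)B_w(x)$.*

Our main theorems use only (a) and (b). In these cases the algorithm evaluates densities at observed outcomes and never computes a divergence or any other integral. It therefore applies to action-based PO with unknown dynamics.

## 6. Regret Analysis

All our upper bounds follow from one inequality.

**Theorem 1.** *Let $x$ be a fixed leaf, and let $\omega\le1$ be the range of $\mu$ over the leaves. With probability at least $1-\delta$, NESTOR satisfies*

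$$\sum_{t=1}^T\big(\mu(x)-\mu(x_t)\big)\le T\beta+\sum_{j=1}^J\lambda_j(\log N_j+\ell)+\omega\sqrt{T\ell/2}.$$

By convexity, the divergence assumption of Papini et al. is equivalent to the following pairwise condition. We impose it only where stated.

**Assumption 1.** *For some $\epsilon\in(0,1]$ and $v<\infty$, all arms satisfy $d_{1+\epsilon}(p_x\|p_{x'})\le v$.*

### 6.1. Discrete arm set

A tree of depth one recovers the known rates. Let $\mathcal C=\sup_w\sum_xw(x)\int(p_x-\Phi)^2/\Phi$ be the capacity of Eldowa et al. (2024), where the supremum is over all distributions on the arms.

**Corollary 1.** *Let $|\mathcal X|=K$ and $\ell_K=\log(2K/\delta)$. NESTOR can be tuned so that $\mathrm{Regret}(T)\le6\sqrt{\mathcal CT\ell_K}$ with probability at least $1-\delta$. Under Assumption 1, it can be tuned so that, with the same probability,*

$$\mathrm{Regret}(T)\le14\,T^{\frac1{1+\epsilon}}(v\ell_K)^{\frac\epsilon{1+\epsilon}}.$$

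This contains (1). Indeed, suppose that $\mathcal X\subseteq[-D,D]^d$ and that $\mu$ is $L$-Lipschitz for $\|\cdot\|_1$. Divide the box into $(dT)^d$ equal cubes and keep one arm from each cube that meets $\mathcal X$. The additional regret is at most $2LD$.

### 6.2. Compact arm set

We now drop Assumption 1. Some condition on the densities is needed, since arms with disjoint supports share no observations. We ask only for smoothness.

**Assumption 2.** *The arm set satisfies $\mathcal X\subseteq[-D,D]^d$, and $h_q(p_x,p_{x'})\le G\|x-x'\|_1$ for all $x,x'\in\mathcal X$.*

**Lemma 5.** *Suppose that $x\mapsto p_x(z)$ is positive and continuously differentiable on a convex set containing $\mathcal X\subseteq[-D,D]^d$. If $\mathbb E_{p_x}|\partial_i\log p_x|^q\le g^q$ on that set for all $i$, then Assumption 2 holds with $G=g/q$.*

*In action-based PO, it suffices that each $\partial_i\log\pi_\theta(a|s)$ has mean zero and $q$-th absolute moment at most $g^q$ in every state. One can then take $G=C_q\,g\,H^{\max\{1/2,1/q\}}$.*

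For $q=1$, these are the moment conditions of Lemma 3 in Papini et al. (2019). Our main result is the following.

**Theorem 2.** *Let Assumption 2 hold and put $S=1+DG$. Run NESTOR on the dyadic tree, with the parameters given in Appendix A. With probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le C_{d,q}\cdot\begin{cases}\sqrt{S^d\,\ell\,T}&\text{if }q>d,\\[2pt] \sqrt{S^d\,\ell\,T}\,\log(eT)&\text{if }q=d,\\[2pt] (S^d\ell)^{\frac q{d+q}}\,T^{\frac d{d+q}}&\text{if }q<d,\end{cases}$$

*where $C_{d,q}$ depends only on $d$ and $q$.*

In comparison with (1), the ratio $q/d$ takes the role of $\epsilon$, and $S^d$ takes the role of $v$. For instance, bounded Fisher information alone gives regret $O(T^{d/(d+2)})$ for $d\ge3$.

As a second example, consider Gaussian hyperpolicies with a bounded mean and a standard deviation learned in $[\sigma_{\min},\sigma_{\max}]$. All their score moments are bounded, so the regret is $O(\sqrt T)$. Assumption 1 with $\epsilon=1$ fails for this class as soon as $\sigma_{\max}\ge\sqrt2\,\sigma_{\min}$.

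### 6.3. Infinite-dimensional arm set

We next keep Assumption 1 and drop the finite dimension.

**Assumption 3.** *There are $A\ge1$ and $\alpha>0$ such that, for every $r\in(0,1]$, the arms can be partitioned into at most $\exp(Ar^{-\alpha})$ sets of $h_q$-diameter at most $r$.*

**Theorem 3.** *Let Assumptions 1 and 3 hold. Put $\kappa_0=1+1/\epsilon+\alpha/q$ and $\kappa=\max\{\alpha,\kappa_0\}$. If $\alpha\ne\kappa_0$, NESTOR can be tuned so that, with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\le C_{\alpha,q,\epsilon}\,(Av\ell)^{1/\kappa}\,T^{1-1/\kappa}.$$

*If $\alpha=\kappa_0$, the same bound holds with an additional factor $\log(eT)$.*

For example, take Gaussian policies of fixed variance whose mean is any $1$-Lipschitz function from the state space $[0,1]^k$ to $[-1,1]$. The means have sup-norm entropy of order $r^{-k}$. Lemma 5, applied along the segment between two means, gives Assumption 3 with $\alpha=k$ for every $q$. Assumption 1 holds with $\epsilon=1$. For $k\ge3$ and fixed $H$, a large $q$ gives regret $O(T^{1-1/k})$, whereas discretization at one scale gives $O(T^{1-1/(k+2)})$.

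Neither Theorem 2 nor Theorem 3 requires $T$ to be known. One can restart on epochs of doubling length and apply Theorem 1 to the $i$-th epoch from the end at level $\delta2^{-i}$. The resulting factors $O(i)$ are absorbed by the geometric decay of the epoch bounds.

### 6.4. Lower bounds

We say that a family of densities *forces* regret $R$ with a given probability if every algorithm, for some deterministic payoff $f$, has $\mathrm{Regret}(T)\ge R$ with that probability.

**Theorem 4.** *Let $\mathcal X=[-D,D]^d$ and $DG\ge8$.*

*(i) Let $\delta\le1/16$ and $T\ge S^d\ell$. Some family satisfying Assumption 2 forces regret*

$$c_{d,q}\,T\,(S^d\ell/T)^{\min\{1/2,\ q/(d+q)\}}$$

*with probability greater than $\delta$. This family also satisfies Assumption 1, with $v=8^{1/\epsilon}S^d$, for every $0<\epsilon\le\min\{1,q/d\}$.*

*(ii) Let $q<\epsilon d$. There is $c>0$ such that, for all large $T$, some family satisfying Assumptions 1 and 2 with $v=8^{1/\epsilon}$ forces regret $c\,T^{1/(1+\epsilon)}(\log T)^{\epsilon/(1+\epsilon)}$ with probability at least $1/8$.*

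For $q\ne d$, Theorem 2 is thus optimal simultaneously in $T$, $S$ and $\delta$.

**Theorem 5.** *Fix $A,\alpha,q,\epsilon$. There is $c>0$ such that, for all large $T$, some family satisfying Assumptions 1 and 3 with $v=8^{1/\epsilon}$ forces regret $c\,T^{1-1/\kappa}$ with probability at least $1/8$.*

## 7. Related Works

**Finite-Arms Bandits.** Mediator feedback is a form of bandits with expert advice (Auer et al., 2002). The closest worst-case results are those of Eldowa et al. (2024) and Drazkowski et al. (2026). Both also treat adversarial losses and give gap-dependent bounds, which we do not.

At depth one, our update is a truncated variant of EXP4. Bonuses inversely proportional to the sampling probabilities go back to EXP3.P (Auer et al., 2002). Agarwal et al. (2017) use a log-barrier to keep sub-learners from being starved of data. Our lower bounds adapt the change of measure of Auer et al. (2002) and Gerchinovitz & Lattimore (2016). They also use the idea of hiding one good expert in one of many groups (Chen et al., 2024; Ito, 2024).

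**Continuous Bandits.** Without outcome information, Lipschitz payoffs have regret exponent $(d+1)/(d+2)$ (Kleinberg et al., 2008). Theorem 2 lowers this exponent for every $q\ge1$. Krishnamurthy et al. (2020) study smoothed arms, with bounds that rely on bounded kernel densities.

Trees of exponential-weights learners were used for chaining by Cesa-Bianchi et al. (2017), under full and one-sided feedback. The exponent $1-1/\alpha$ is the familiar full-information one. The nested entropy in (7), and the nested softmax in the proof of Lemma 4, appear in Martin et al. (2022); see also Eldowa et al. (2026). In these works, nearby actions have uniformly close losses. Here, the importance weights of nearby arms can differ by arbitrarily large amounts. Lemmas 2 and 3, together with step (6), handle this difficulty. Lipschitz conditions on $q$-th roots of likelihoods, with $q>d$, are classical in parametric estimation (Ibragimov & Has'minskii, 1981).

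**Reinforcement Learning.** Truncated weights were analyzed by Ionides (2008), and Metelli et al. (2018) used Rényi divergences to control importance sampling in PO. Papini et al. (2019) combined these ideas with optimism. Metelli et al. (2021) obtained gap-dependent bounds for finite policy spaces; their extension to compact spaces is heuristic.

## 8. Conclusion

Smoothness of the policy class can replace the bounded-divergence assumption in online PO, and the ratio $q/d$ then determines the minimax regret. When divergences are bounded, the same algorithm gives optimal rates for infinite-dimensional classes.

Several questions remain open. A factor $\log T$ separates our bounds at $q=d$ and at $\alpha=\kappa_0$. The constant in Theorem 2 grows at least exponentially with $d$, and the tuning uses the constants in the assumptions. Finally, the dyadic tree can have on the order of $(ST)^d$ leaves, so we make no claim of computational efficiency in high dimension.

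## A. Proofs of the Upper Bounds

### Proof of Lemma 1

The derivative of $t\mapsto|t^{1/q}-1|^q$ is $\operatorname{sign}(t-1)\,|1-t^{-1/q}|^{q-1}$, which is nondecreasing. Hence $h_q^q$ is a Csiszár divergence, so it is jointly convex and satisfies data processing.

Inequality (2) is the mean value theorem for $u\mapsto u^q$. Integrating it, and using Hölder's inequality with $\int M\le2$, gives $h_1\le qh_q$. Finally, $|u-u'|^q\le|u^q-u'^q|$ for $u,u'\ge0$ gives $h_q^q\le h_1$. ∎

### Proof of Lemma 2

Put $M=\max\{p_{Q_j},p_{Q_{j-1}}\}$ and $\Delta=|p_{Q_j}-p_{Q_{j-1}}|$, so that $\Delta\le M$. Let $E_k$ be the set of outcomes at which $k$ is the smallest index satisfying $p_{Q_k}\ge2^{-q}M$. One of the indices $j-1$ and $j$ always satisfies this inequality, so $E_0,\dots,E_j$ partition $\mathcal Z$.

On $E_k$ we have $\Phi\ge w(Q_k)p_{Q_k}\ge2^{-q}w(Q_k)\Delta$. Therefore

$$c_w(Q)\le2^q\sum_{k=0}^j\min\Big\{1,\frac1{\lambda_jw(Q_k)}\Big\}\int_{E_k}\Delta.\tag{8}$$

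Let $k\ge1$. On $E_k$, minimality gives $p_{Q_{k-1}}^{1/q}<M^{1/q}/2$. Thus

$$M\le2^q\big(M^{1/q}-p_{Q_{k-1}}^{1/q}\big)^q\le2^q\sum_{i\in\{j-1,j\}}\big|p_{Q_i}^{1/q}-p_{Q_{k-1}}^{1/q}\big|^q.$$

All densities on the right are mixtures of leaves of $Q_{k-1}$. Lemma 1 then gives $\int_{E_k}M\le2^{q+2}\rho_k^q$. This bound also holds for $k=0$, because $\int M\le2$.

By (2) and Hölder's inequality,

$$\int_{E_k}\Delta\le q\,(2\rho_j^q)^{1/q}\,(2^{q+2}\rho_k^q)^{1-1/q}\le q\,2^{q+1}\rho_j\rho_k^{q-1}.$$

Substituting into (8) proves the claim. ∎

### Proof of Lemma 3

Use $M$ and $\Delta$ as above, and put $U=M/(\lambda_j\Phi)$. The map $(a,b)\mapsto a^{1+\epsilon}b^{-\epsilon}$ is jointly convex, so $\int MU^\epsilon\le2(v/\lambda_j)^\epsilon$. By (2) and Lemma 1, $\int M(\Delta/M)^q\le2(qr)^q$.

For $s\in[0,1]$ and $u\ge0$ we have $\min\{1,u\}\le u^s$. Hence

$$c_w(Q)\le\int M\,(\Delta/M)^{1+s}\,U^s.$$

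Taking $s=\epsilon$ and using $\Delta\le M$ gives the first bound. For the second, take $s=\zeta$ and note that $(1+\zeta)/q+\zeta/\epsilon=1$. Hölder's inequality gives

$$c_w(Q)\le\big(2(qr)^q\big)^{(1+\zeta)/q}\big(2(v/\lambda_j)^\epsilon\big)^{\zeta/\epsilon}=2(qr)^{1+\zeta}(v/\lambda_j)^\zeta.\qquad∎$$

### Proof of Lemma 4

Case (a) is immediate. For the other cases, define

$$\mathcal D(w)=\sum_xw(x)\big(\Gamma_x(w)-\Gamma_x(\tilde w)\big)=\sum_{j=1}^J\lambda_j\sum_{Q\in\mathcal T_j}w(Q)\log\frac{w(Q)}{w(Q^-)\,\tilde w(Q|Q^-)}.$$

This is a weighted sum of conditional relative entropies. It is nonnegative, convex and bounded on the simplex.

Suppose that a positive $w$, a vector $(g_x)$ and a number $V$ satisfy

$$\Gamma_x(w)-\Gamma_x(\tilde w)=g_x-V\quad\text{for all }x.\tag{9}$$

Averaging under $w$ and using $\mathcal D\ge0$ gives $V\le\sum_xw(x)g_x$. It therefore suffices to obtain (9) with $g_x\ge B_w(x)$ and $\sum_xw(x)g_x\le\beta$.

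(b) Since $a_J>0$, the function (7) has a unique maximizer $w$, and $w$ is positive. Direct differentiation gives $\partial\mathcal D/\partial w(x)=\Gamma_x(w)-\Gamma_x(\tilde w)$. The Lagrange conditions are therefore (9) with $g_x=b+\sum_ka_k/w(Q_k(x))$. The $w$-average of this vector is $b+\sum_ka_k|\mathcal T_k|=\beta$.

(c) Given a vector $g$, put $V_x=g_x$ at the leaves. For $P\in\mathcal T_{j-1}$ and its children $Q$, define recursively

$$V_P=\lambda_j\log\sum_Q\tilde w(Q|P)e^{V_Q/\lambda_j},\qquad w^g(Q|P)=\tilde w(Q|P)e^{(V_Q-V_P)/\lambda_j}.$$

By telescoping, $w^g$ satisfies (9) with $V=V_{\rm root}$. Every cost is at most $2$, so $g\mapsto B_{w^g}$ maps the cube of vectors with entries in $[0,12J]$ into itself. This map is continuous, by dominated convergence with dominating function $\sum_xp_x$. Brouwer's theorem gives a fixed point $g=B_{w^g}$, which has the required properties. The set of fixed points is compact and has a closed graph in $\tilde w$, so one can be selected measurably. ∎

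### Proof of Theorem 1

Fix a round $t$ and condition on the past, so that $z_t\sim\Phi=\sum_{x'}w_t(x')p_{x'}$. Write $\mu(Q)=\int p_Qf$ and $\bar\mu_t=\int\Phi f$. The function $\psi(y)=\min\{|y|,y^2\}$ satisfies, for $Q\in\mathcal T_j$,

$$|y_Q-\breve y_Q|+\breve y_Q^{\,2}=\psi(y_Q),\qquad\lambda_j\,\mathbb E\,\psi(y_Q(z_t))=c_{w_t}(Q).\tag{10}$$

Fix $j$ and let $Q=Q_j(x)$. Let $\langle\cdot\rangle$ denote the average over children $Q'$ of $Q^-$ under $w_t(\cdot|Q^-)$. Then $\langle y_{Q'}\rangle=0$ at every outcome. We use $e^u\le1+u+\frac32u^2$ for $u\le2$, followed by (10), to obtain

$$\begin{aligned}R_j:=\frac{w_t(Q|Q^-)}{\tilde w_{t+1}(Q|Q^-)}&=\big\langle e^{f\cdot(\breve y_{Q'}-\breve y_Q)}\big\rangle\\&\le1+f\langle\breve y_{Q'}\rangle-f\breve y_Q+3\langle\breve y_{Q'}^{\,2}\rangle+3\breve y_Q^{\,2}\\&\le1-fy_Q+3\langle\psi(y_{Q'})\rangle+3\psi(y_Q),\end{aligned}$$

where all functions are evaluated at $z_t$.

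Put $b_j=3c_{w_t}(Q)+3\langle c_{w_t}(Q')\rangle$. Taking expectations and using $1+u\le e^u$,

$$\mathbb ER_j\le\exp\Big(\frac{b_j-\mu(Q)+\mu(Q^-)}{\lambda_j}\Big).$$

Thus $Z_{t,j}=\lambda_j\log R_j+\mu(Q)-\mu(Q^-)-b_j$ satisfies $\mathbb Ee^{Z_{t,j}/\lambda_j}\le1$. Let $\Lambda=\sum_j\lambda_j$ and $Z_t=\sum_jZ_{t,j}$. By convexity of the exponential,

$$\mathbb Ee^{Z_t/\Lambda}\le\sum_j\frac{\lambda_j}\Lambda\,\mathbb Ee^{Z_{t,j}/\lambda_j}\le1.$$

This holds conditionally on the past at every round. By Markov's inequality, $\sum_tZ_t\le\Lambda\ell$ with probability at least $1-\delta/2$.

Summing along the path to $x$ and applying (6),

$$\begin{aligned}Z_t&=\Gamma_x(w_t)-\Gamma_x(\tilde w_{t+1})+\mu(x)-\bar\mu_t-B_{w_t}(x)\\&\ge\Gamma_x(\tilde w_t)-\Gamma_x(\tilde w_{t+1})+\mu(x)-\bar\mu_t-\beta.\end{aligned}$$

We have $\Gamma_x(\tilde w_{T+1})\le0$ and $\Gamma_x(\tilde w_1)\ge-\sum_j\lambda_j\log N_j$. On the above event, summing over $t$ gives

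$$\sum_t(\mu(x)-\bar\mu_t)\le T\beta+\sum_j\lambda_j(\log N_j+\ell).$$

Finally, the variables $\bar\mu_t-\mu(x_t)$ are martingale differences with conditional range at most $\omega$. By the Azuma–Hoeffding inequality, their sum is at most $\omega\sqrt{T\ell/2}$ with probability at least $1-\delta/2$. ∎

### Proof of Corollary 1

Take $J=1$ and $N_1=K$.

For the first bound, assume $\mathcal C>0$, since otherwise all arms coincide. By (4), $\sum_xw(x)B_w(x)\le6\mathcal C/\lambda_1$, so Lemma 4(c) applies with $\beta=6\mathcal C/\lambda_1$. The uniform distribution on two arms and the Cauchy–Schwarz inequality give

$$\mathcal C\ge\frac12\int\frac{(p_x-p_{x'})^2}{p_x+p_{x'}}\ge h_1(p_x,p_{x'})^2.$$

Hence $\omega\le\sqrt{\mathcal C}$. Choose $\lambda_1=\sqrt{6\mathcal CT/\ell_K}$ in Theorem 1, and note that $2\sqrt6+1/\sqrt2<6$.

For the second bound, Lemmas 3 and 4(a) allow $\beta=12(v/\lambda_1)^\epsilon$. Choose $\lambda_1=(Tv^\epsilon/\ell_K)^{1/(1+\epsilon)}$. The first two terms in Theorem 1 then sum to $13\,T^{1/(1+\epsilon)}(v\ell_K)^{\epsilon/(1+\epsilon)}$. If $\ell_K\le T$, the last term is at most $T(\ell_K/T)^{\epsilon/(1+\epsilon)}$, and $v\ge1$ completes the proof. If $\ell_K>T$, the bound is trivial. ∎

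### Proof of Lemma 5

With $x_s=x'+s(x-x')$,

$$p_x^{1/q}-p_{x'}^{1/q}=\frac1q\int_0^1p_{x_s}^{1/q}\sum_i(x_i-x_i')\,\partial_i\log p_{x_s}\,ds.$$

Minkowski's inequality bounds the $L^q$ norm of this difference by $(g/q)\|x-x'\|_1$.

In action-based PO, $\partial_i\log p_\theta$ is a sum of $H$ martingale differences $\xi_h$ with $\|\xi_h\|_q\le g$. For $q=1$, use the triangle inequality. For $q>1$, Burkholder's (1973) inequality states that $\|\sum_h\xi_h\|_q\le C_q\|(\sum_h\xi_h^2)^{1/2}\|_q$. The right-hand side is at most $C_q\,gH^{\max\{1/2,1/q\}}$. ∎

### Proof of Theorem 2

In this proof, $\lesssim$ hides constants that depend only on $d$ and $q$. We may assume $T\ge S^d\ell$, since otherwise the bound is trivial. Put

$$r_k=\min\{1,S2^{-k}\},\qquad k_0=\lceil\log_2S\rceil,\qquad\gamma=(S^d\ell/T)^{1/(d+q)}\le1.$$

Let $n\ge k_0$ be the smallest index with $r_n\le\gamma$. Then $r_n>\gamma/2$. Let $J>n$ be the smallest index with $r_J\le1/T$.

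*The tree.* The nodes at depth $k$ correspond to those of the $2^{kd}$ dyadic subcubes of $[-D,D]^d$ that meet $\mathcal X$. Each cube at depth $J$ contributes one arm as a leaf. Thus $N_j\le2^d$, and Lemma 2 applies with $\rho_k\le4d\,r_k$. By (5), restricting the comparison to leaves costs $\lesssim Tr_J\le1$.

*The bonus.* For a node $Q$ at depth $j$,

$$\sum_{Q'\text{ child of }Q^-}w(Q'|Q^-)\min\Big\{1,\frac1{\lambda_jw(Q')}\Big\}\le\min\Big\{1,\frac{2^d}{\lambda_jw(Q^-)}\Big\}\le2^d\min\Big\{1,\frac1{\lambda_jw(Q)}\Big\}.$$

Siblings share all their other ancestors. Lemma 2 therefore gives a constant $C_0=C_0(d,q)$ such that

$$B_w(x)\le C_0\sum_{j=1}^J\sum_{k=0}^jr_jr_k^{q-1}\min\Big\{1,\frac1{\lambda_jw(Q_k(x))}\Big\}.$$

For $k>n$, bound the minimum by $1$. These terms sum to at most $2C_0\sum_{k>n}r_k^q\le2C_0r_n^q$. For $k\le n$, bound it by its second argument. Lemma 4(b) then applies with

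$$b=2C_0r_n^q,\qquad a_k=C_0r_k^{q-1}\sum_{j=\max\{k,1\}}^J\frac{r_j}{\lambda_j}\quad(k\le n),\qquad a_J=\frac{2^{-Jd}}T,$$

and $a_k=0$ otherwise.

*The thresholds.* Define

$$V_j=r_j\sum_{k\le\min\{j,n\}}2^{kd}r_k^{q-1},\qquad\lambda_j=\sqrt{TV_j/\ell}.$$

Since $|\mathcal T_k|\le2^{kd}$, we have $\beta\le b+1/T+C_0\sum_jV_j/\lambda_j$. Theorem 1, applied to the best leaf, yields

$$\mathrm{Regret}(T)\lesssim T\gamma^q+\sqrt{T\ell}\,\Big(1+\sum_{j}\sqrt{V_j}\Big).\tag{11}$$

*Summing over scales.* By subadditivity of the square root,

$$\sum_j\sqrt{V_j}\le\sum_{k=0}^n\sqrt{2^{kd}r_k^{q-1}}\ \sum_{j\ge k}\sqrt{r_j}.$$

For $k<k_0$, the inner sum is at most $k_0-k+4$, so these terms total $\lesssim2^{k_0d/2}\lesssim S^{d/2}$. For $k\ge k_0$, the inner sum is at most $4\sqrt{r_k}$, and $2^{kd}=S^dr_k^{-d}$. Also, $T\gamma^q=\sqrt{S^d\ell T}\,\gamma^{(q-d)/2}$. Hence (11) becomes

$$\mathrm{Regret}(T)\lesssim\sqrt{S^d\ell T}\,\Big(1+\gamma^{(q-d)/2}+\sum_{k=k_0}^nr_k^{(q-d)/2}\Big).$$

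The last sum is geometric. The bracket is $\lesssim1$ if $q>d$, $\lesssim\log(eT)$ if $q=d$, and $\lesssim\gamma^{(q-d)/2}$ if $q<d$. In the last case the bound equals $T\gamma^q=(S^d\ell)^{q/(d+q)}T^{d/(d+q)}$, up to a constant. ∎

### Proof of Theorem 3

In this proof, $\lesssim$ hides constants that depend only on $\alpha,q,\epsilon$. Put $\tau=T/(Av\ell)$. We may assume $\tau\ge1$. Let $r_j=2^{-j}$, and let $J\ge1$ be the smallest index with $r_J\le\tau^{-1/\kappa}$.

At depth $j$, use the common refinement of the partitions that Assumption 3 provides for $r_1,\dots,r_j$. Keep one arm from each cell at depth $J$. Nodes at depth $j-1$ have diameter at most $2r_j$, and $\log N_j+\ell\le2A\ell r_j^{-\alpha}$.

Write $\lambda_j=vu_j$ and $g_j=r_j^{-\alpha}/\tau$. Lemma 3, Lemma 4(a), Theorem 1 and (5) give

$$\frac{\mathrm{Regret}(T)}T\lesssim r_J+\tau^{-1/2}+\sum_{j=1}^J\Big[u_jg_j+\min\big\{u_j^{-\epsilon},\ r_j^{1+\zeta}u_j^{-\zeta}\big\}\Big].$$

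Put $\eta=\epsilon/(1+\epsilon)$ and $\vartheta=\zeta/(1+\zeta)=\eta(1-1/q)$. The choice $u_j=g_j^{-1/(1+\epsilon)}$ bounds the bracket by $2g_j^\eta$. The choice $u_j=r_jg_j^{-1/(1+\zeta)}$ bounds it by $2r_jg_j^\vartheta$. Take the better choice at each depth. Since $\kappa>2$,

$$\frac{\mathrm{Regret}(T)}T\lesssim\tau^{-1/\kappa}+\sum_{j=1}^J\min\{g_j^\eta,\ r_jg_j^\vartheta\}.$$

Note that $\alpha\vartheta-1=\eta(\alpha-\kappa_0)$. There are three cases.

- If $\alpha<\kappa_0$, then $g_j^\eta$ increases geometrically in $j$ and $r_jg_j^\vartheta$ decreases geometrically. As functions of $r$, they cross at $r=\tau^{-1/(q\kappa_0)}$, where both equal $\tau^{-1/\kappa_0}$. The sum is $\lesssim\tau^{-1/\kappa_0}$.
- If $\alpha>\kappa_0$, then $r_jg_j^\vartheta$ increases geometrically and $g_J\le2^\alpha$. The sum is $\lesssim r_J\le\tau^{-1/\alpha}$.
- If $\alpha=\kappa_0$, then $r_jg_j^\vartheta=\tau^{-1/\alpha}$ for every $j$, and $J\lesssim\log(eT)$. ∎

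## B. Proofs of the Lower Bounds

### B.1. A hard family

Fix positive integers $K,N$ and a number $m\in(0,1/3]$. The outcomes are a symbol $\bot$ and the pairs $(i,u)\in[K]\times\{0,1\}^N$. The arms are the triples $(i,j,s)\in[K]\times[N]\times[0,1]$. In both cases we call $i$ the *group*. Arm $(i,j,s)$ produces:

- with probability $ms$, the outcome $(i,u)$, where $u$ is uniform subject to $u_j=1$;
- with probability $m$, a uniformly random pair;
- otherwise, $\bot$.

*Divergences.* The likelihood ratio between two arms is at most $2$ at $\bot$ and at most $3K$ elsewhere. Hence, for $\epsilon\in(0,1]$,

$$d_{1+\epsilon}(p_x\|p_{x'})^\epsilon\le2+6mK^\epsilon.\tag{12}$$

*Smoothness.* Apply data processing to the three-point law $(ms,m,1-m-ms)$. Since $1-m-ms\ge m$ and $t\mapsto t^{1/q}$ is concave, the third coordinate contributes no more than the first. This gives

$$h_q(p_{i,j,s},p_{i,j,s'})\le m^{1/q}\,|s^{1/q}-s'^{1/q}|.$$

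Divide $[-D,D]^d$ into $k^d\ge KN$ equal cubes, and assign a different cube to each pair $(i,j)$. Map a point $x$ of that cube, with center $c$, to the arm $(i,j,s)$ with $s=(1-k\|x-c\|_\infty/D)^q$. Map unassigned cubes to $(1,1,0)$. All arms with $s=0$ have the same law. Splitting a segment at the cube boundaries shows that Assumption 2 holds whenever

$$k^d\ge KN\quad\text{and}\quad k\,m^{1/q}\le DG.\tag{13}$$

**Lemma 6.** *Consider any subfamily that contains all arms with $s=1$. Append to each outcome an independent uniform label from a sufficiently large finite set; this changes neither $h_q$ nor $d_{1+\epsilon}$.*

*(a) If $K\ge8$ and $\delta\le1/16$, the family forces regret $c\min\{mT,\sqrt{mKT\ell}\}$ with probability greater than $\delta$, for a universal $c>0$.*

*(b) If $K\ge16$, $N=4^n$ with $n\ge1$, and $16mT\le Kn$, it forces regret $mT/8$ with probability at least $1/4$.*

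*Proof.* We first allow Bernoulli payoffs, drawn afresh at every round. Under $P_0$, all payoffs are fair coins. Let $T_i$ count the rounds whose arm is in group $i$, and let $W_i$ count those whose outcome is in group $i$. Then $\sum_iT_i=T$ and $\sum_i\mathbb E_0W_i\le2mT$.

(a) By averaging, some $i$ satisfies $\mathbb E_0[T_i/T+W_i/(2mT)]\le2/K$. For this $i$, the event $E=\{T_i\le T/2\}$ has $P_0(E)\ge1/2$, and $\mathbb E_0W_i\le4mT/K$. Let $P_1$ raise the mean payoff of the outcomes in group $i$ by

$$\Delta=\min\Big\{\frac14,\ \sqrt{\frac{K\log(1/(8\delta))}{32mT}}\Big\}.$$

The chain rule gives $\mathrm{KL}(P_0\|P_1)\le4\Delta^2\,\mathbb E_0W_i\le\frac12\log\frac1{8\delta}$. Data processing gives $\mathrm{KL}(P_0\|P_1)\ge P_0(E)\log\frac1{P_1(E)}-\log2$. Together these imply $P_1(E)\ge2\delta$.

Under $P_1$, every arm outside group $i$ has gap $m\Delta$. The regret on $E$ is thus at least $m\Delta T/2$. This is of the claimed order, because $\log\frac1{8\delta}\ge\ell/5$.

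(b) By averaging, some $i$ satisfies $\mathbb E_0[2T_i/T+W_i/n]\le2/K+2mT/(Kn)\le1/4$. For this $i$, the event $E=\{T_i\le T/2,\ W_i\le n\}$ has $P_0(E)\ge3/4$.

For $j\in[N]$, let $P_j$ pay $u_j$ at each outcome $(i,u)$ and a fair coin elsewhere. Let $L_j$ be the product of the factors $2\cdot\mathbf 1\{\text{payoff}=u_j\}$ over the first $\min\{n,W_i\}$ outcomes in group $i$. On $E$, this is the likelihood ratio, so $P_j(E)=\mathbb E_0[L_j\mathbf 1_E]$.

At any visit to group $i$, the law of $u$ is a mixture of uniform laws with at most one fixed coordinate. Hence $u_j=u_{j'}$ has conditional probability $1/2$ for $j\ne j'$. Under $P_0$, each new factor of $L_j$, and of $L_jL_{j'}$, therefore has conditional mean one. It follows that

$$\mathbb E_0L_j=1,\qquad\mathbb E_0L_jL_{j'}=1,\qquad\mathbb E_0L_j^2\le2^n.$$

So $\bar L=N^{-1}\sum_jL_j$ has mean one and variance at most $2^n/N\le1/2$, and

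$$\frac1N\sum_jP_j(E)\ge P_0(E)-\frac12\mathbb E_0|\bar L-1|\ge\frac34-\frac1{2\sqrt2}>\frac13.$$

Fix $j$ with $P_j(E)>1/3$. Under $P_j$, arm $(i,j,1)$ has mean $(1+m)/2$, and all arms outside group $i$ have mean $1/2$. The regret on $E$ is at least $mT/4$.

*Deterministic payoffs.* Let there be $U$ labels. Before the interaction, draw the payoff of every labeled outcome independently from its Bernoulli law. The interaction can be coupled with the one above unless a label repeats, which has probability at most $T^2/U$.

There are finitely many unlabeled outcomes. By the law of large numbers, the resulting function $\mu$ converges uniformly in probability to the original one as $U\to\infty$. Neither error bound depends on the algorithm. For large $U$, we thus keep half of the regret at an arbitrarily small loss in probability. Averaging over the initial draw gives a deterministic $f$. ∎

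### B.2. Proof of Theorem 4

(i) Put $\gamma=1$ if $q\ge d$, and $\gamma=(S^d\ell/T)^{1/(d+q)}$ otherwise. Choose

$$k=\lfloor DG/\gamma\rfloor,\qquad K=k^d,\qquad N=1,\qquad m=\gamma^q/3.$$

Condition (13) holds, $K\ge8$, and $2^{-d}(S/\gamma)^d\le K\le(S/\gamma)^d$. If $\epsilon\le q/d$, then $mK^\epsilon\le S^{d\epsilon}$, and (12) gives the stated $v$.

For $q\ge d$, Lemma 6(a) gives regret of order $\sqrt{S^d\ell T}$. For $q<d$, both $K\ell$ and $mT$ are of order $T\gamma^q$, so it gives regret of order $T\gamma^q$.

(ii) For a constant $c_1\in(0,1]$, choose

$$m=c_1\Big(\frac{\log T}T\Big)^{\frac\epsilon{1+\epsilon}},\quad K=\lfloor m^{-1/\epsilon}\rfloor,\quad k=\lfloor DG\,m^{-1/q}\rfloor,\quad n=\lfloor\log_4(k^d/K)\rfloor,$$

and $N=4^n$. Since $d/q>1/\epsilon$, we have $n\ge c_2\log T$ for large $T$, where $c_2>0$ does not depend on $c_1$. Conditions (12) and (13) give Assumptions 1 and 2. For large $T$, also $K\ge16$ and

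$$\frac{mT}K\le2m^{1+1/\epsilon}\,T=2c_1^{1+1/\epsilon}\log T.$$

Thus $16mT\le Kn$ if $c_1$ is small enough, and Lemma 6(b) gives regret $mT/8$. ∎

### B.3. Proof of Theorem 5

We give one family for each of the exponents $\kappa_0$ and $\alpha$.

*Exponent $\kappa_0$.* Keep only the arms with $s=1$, and choose

$$m=c_1T^{-1/\kappa_0},\qquad K=\lfloor m^{-1/\epsilon}\rfloor,\qquad n=\lfloor m^{-\alpha/q}/2\rfloor,\qquad N=4^n.$$

Any two arms are within total variation $m$, so the $h_q$-diameter is at most $m^{1/q}$. For large $T$, $\log(KN)\le m^{-\alpha/q}$. Assumption 3 follows by using one cell for $r\ge m^{1/q}$ and singletons for smaller $r$. Assumption 1 follows from (12).

For large $T$ we have $K\ge16$ and $Kn\ge m^{1-\kappa_0}/8$. Hence $16mT\le Kn$ when $c_1^{\kappa_0}\le1/128$. Lemma 6(b) gives regret $mT/8$, which is of order $T^{1-1/\kappa_0}$.

*Exponent $\alpha$.* Let $n=2T$ and $r=n^{-1/\alpha}/2$. The arms are the vectors $x\in\{\pm1\}^n$, with

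$$p_x(i,\sigma)=\frac{1+r\sigma x_i}{2n},\qquad(i,\sigma)\in[n]\times\{\pm1\}.$$

All likelihood ratios are at most $3$, so Assumption 1 holds. Since $(1+r)^{1/q}-(1-r)^{1/q}\le2r$, the $h_q$-diameter is at most $2r$. As $\log|\mathcal X|\le n=(2r)^{-\alpha}$, Assumption 3 holds too.

Draw $y$ uniformly from $\{\pm1\}^n$ and set $f(i,\sigma)=\mathbf 1\{\sigma=y_i\}$. The gap of arm $x$ is $r(n-\langle x,y\rangle)/(2n)\in[0,r]$. Each round reveals one coordinate of $y$, so at least $n/2$ coordinates remain conditionally uniform at all times. Thus $\mathbb E\langle x_t,y\rangle\le n/2$, and the expected regret is at least $rT/4$.

The regret never exceeds $rT$. It is therefore at least $rT/8$ with probability at least $1/7$, and the same holds for some fixed $y$. Since $rT$ is of order $T^{1-1/\alpha}$, the proof is complete. ∎
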